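# On the Graphs that the Direct Lyapunov Lasso Can Recover

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Direct Lyapunov Lasso estimates the directed graph of an Ornstein–Uhlenbeck process from equilibrium data. The model is designed to accommodate feedback, yet the one general construction known to satisfy the method's irrepresentability conditions requires an acyclic graph. We ask whether irrepresentability restricts the graph or only its weights. We prove that the method is sign consistent on a nonempty open set of drift matrices for every connected simple graph that is not strongly connected, has an edge in no triangle, or is a tournament. Thus attaching one leaf makes any connected simple graph recoverable. For girth at least five, the margin is independent of the dimension. The stronger, sign-free condition does restrict the graph, but it permits cycles, already on four nodes. For connected simple graphs of girth at least six, it is attainable arbitrarily near a diagonal matrix exactly when the graph is not strongly connected. For tournaments, it is attainable exactly in the transitive case.

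## 1 Introduction

Graphical continuous Lyapunov models describe multivariate data as snapshots of a linear diffusion in equilibrium (Fitch, 2019; Varando and Hansen, 2020). The observations are independent draws from $N(0,\Sigma)$, where

$$M\Sigma+\Sigma M^\top+2I_p=0 \tag{1.1}$$

for a stable drift matrix $M\in\mathbb R^{p\times p}$. The graph of $M$ has an edge $j\to i$ when $M_{ij}\ne0$. Directed cycles need no special treatment, which is a main attraction of the model.

Cycles of length at least three are also harmless for identifiability. Dettling et al. (2023) show that $\Sigma$ determines $M$ whenever the graph is known and *simple*, that is, free of two-cycles. Later work treats equivalence of acyclic graphs (Améndola et al., 2025), non-Gaussian noise (Recke and Hansen, 2026), and two-cycles (Garcez Vicente and Salehkaleybar, 2026). These results do not say which graphs an $\ell_1$ penalty can select. Belaustegui et al. (2024) study $\ell_1$ reconstruction numerically. The closest theory is that of Dettling, Drton and Kolar (2024), cited below as DDK with the numbering of the arXiv version.

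### 1.1 Irrepresentability as a Property of the Graph

Given a sample covariance matrix $\hat\Sigma$, the Direct Lyapunov Lasso solves

$$\min_{M}\ \tfrac12\|M\hat\Sigma+\hat\Sigma M^\top+2I_p\|_F^2+\lambda\|M\|_1. \tag{1.2}$$

Let $\Gamma$ be the Hessian of the quadratic term at $\hat\Sigma=\Sigma$, and let $S$ be the support of the true $M$. Define

$$\rho(M)=|||\Gamma_{S^cS}\Gamma_{SS}^{-1}|||_\infty,\qquad \rho_w(M)=\|\Gamma_{S^cS}\Gamma_{SS}^{-1}\operatorname{sign}(M_S)\|_\infty ,$$

and set both to $\infty$ if $\Gamma_{SS}$ is singular. We call $\rho<1$ the *strong* irrepresentability condition. It is the hypothesis of the finite-sample guarantee in DDK, Theorem 3.1. The *weak* condition is $\rho_w<1$.

DDK (Theorem 4.2) show that the strong condition holds uniformly around a diagonal matrix exactly when the variances decrease along every edge. This forces a directed acyclic graph (DAG). For simple cyclic graphs, their Appendix G.3 reports random searches on four nodes. These produced examples for the weak condition but no general construction. For the strong condition, ten million draws per graph produced none.

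This leaves open whether the difficulty lies in the graph or in the weights. Is there a feedback pattern whose presence makes a graph unrecoverable for all weights? We show that, among simple graphs, there is none. The table summarizes when a connected simple graph with $p\ge2$ admits suitable weights.

| Graph | Weak condition | Strong condition |
|---|---|---|
| Not strongly connected | always | if the girth is at least 6 |
| Strongly connected, some edge in no triangle | always | never near a diagonal matrix |
| Tournament | always | if and only if transitive |

The tournament row uses DDK's example for the directed triangle.

### 1.2 Organization of the Paper

Section 2 interprets both conditions through regressions and evaluates them for block-diagonal covariances. Section 3 treats the weak condition and Section 4 the strong one. The longer proofs are in Appendices A–C.

### 1.3 Motivating Example

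**Example 1.1.** DDK illustrate inconsistency with the cycle $1\to2\to3\to4\to5\to1$. On this graph, give $1\to2$ and $3\to4$ substantial weights, so that the pairs $(1,2)$ and $(3,4)$ both have covariance

$$T=\begin{pmatrix}0.95&0.4\\0.4&0.9\end{pmatrix}.$$

Give node 5 variance one, and let the other three weights tend to zero. By Lemma 2.1 below, the entries of $\Gamma_{S^cS}\Gamma_{SS}^{-1}\operatorname{sign}(M_S)$ at the five reversed edges tend, in absolute value and after rounding, to

$$0.947,\quad 0.881,\quad 0.947,\quad 0.928,\quad 0.950 .$$

The other limits are below $0.77$, so the lasso is consistent. The variance increases along $2\to3$ and $4\to5$. This is possible because each tail is correlated with a further node, which helps to distinguish the edge from its reversal.

### 1.4 Notation

We write $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ and $[X,Y]=XY-YX$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, $|||\cdot|||_\infty$ is the maximum absolute row sum, and $\|X\|_\#=\max\{|||X|||_\infty,|||X^\top|||_\infty\}$.

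For a directed graph $G$, let $S=S_G$ consist of all $(i,i)$ and all $(i,j)$ with $j\to i$. We call the former *loops* and the latter *edges*. The set $\operatorname{Stab}(G)$ contains the stable matrices with support exactly $S$. Both conditions define open subsets of it. Adjacency ($i\sim j$), connectedness, degree and girth refer to the undirected skeleton. A *tournament* is a simple graph with complete skeleton.

## 2 Regressions Behind the Gram Matrix

Put $\sigma_j=\Sigma e_j$. The Hessian $\Gamma$ is the Gram matrix of the symmetric matrices

$$A_{ij}=e_i\sigma_j^\top+\sigma_je_i^\top .$$

They satisfy the linear relations underlying Dettling et al. (2023),

$$\sum_k\Sigma_{kj}A_{ki}=\sigma_j\sigma_i^\top+\sigma_i\sigma_j^\top=\sum_k\Sigma_{ki}A_{kj}. \tag{2.1}$$

Fix $G$ and, when $\Gamma_{SS}$ is invertible, put $R=\Gamma_{\cdot S}\Gamma_{SS}^{-1}$. Row $(i,j)$ of $R$ lists the least squares coefficients of $A_{ij}$ on $(A_g)_{g\in S}$. We keep $S=S_G$ in this definition even when some weights vanish.

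For symmetric $Y$ we have $\langle A_{ij},Y\rangle=2(Y\Sigma)_{ij}$. Hence, for $z\in\mathbb R^S$, the $p\times p$ array $Z=Rz$ is characterized by

$$Z=Y\Sigma,\qquad Y\in\operatorname{span}\{A_g:g\in S\},\qquad Z_S=z. \tag{2.2}$$

Suppose $G$ is simple and $\Sigma$ is diagonal. Then $\Gamma_{SS}$ is invertible, and the only nonzero entries of $R_{S^c\cdot}$ are

$$R_{(j,i),(i,j)}=\Sigma_{ii}/\Sigma_{jj}\qquad\text{for } j\to i. \tag{2.3}$$

This is the calculation of DDK. We extend it to blocks. Block-diagonal specializations are also used, for rank calculations, by Garcez Vicente and Salehkaleybar (2026).

**Lemma 2.1.** *If $\Sigma$ is block diagonal, the regressions decouple over unordered pairs of blocks.*

*a) If $\{i,j\}$ is a block, then $\Sigma_{jj}A_{ji}=\Sigma_{ii}A_{ij}+\Sigma_{ij}(A_{jj}-A_{ii})$.*

*b) Suppose $j\to i$ is the only edge between distinct blocks $P\ni i$ and $Q\ni j$. For $u\in P$ and $v\in Q$, rows $(u,v)$ and $(v,u)$ of $R$ vanish outside column $(i,j)$, and*

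$$R_{(u,v),(i,j)}=1_{u=i}\,\frac{(\Sigma^2)_{vj}}{(\Sigma^2)_{jj}},\qquad R_{(v,u),(i,j)}=\frac{\Sigma_{ui}\Sigma_{vj}}{(\Sigma^2)_{jj}} .$$

*Proof.* Matrices $A_{uv}$ belonging to different pairs of blocks have disjoint supports. Part a) is (2.1). For b), the $P\times Q$ submatrices of $A_{uv}$ and $A_{vu}$ are $e_u\sigma_v^\top$ and $\sigma_ue_v^\top$. Project each onto $e_i\sigma_j^\top$. ∎

The next lemma lets us fill in missing edges with small weights of any sign.

**Lemma 2.2.** *Suppose $\|\exp(sM^0)\|_\#\le K\exp(-s/K)$ for $s\ge0$ and $|||(\Gamma^0_{SS})^{-1}|||_\infty\le K$. For each $\eta>0$ there is $\delta>0$, depending only on $K$ and $\eta$, with the following property. If $\|M-M^0\|_\#\le\delta$, then $M$ is stable, $\Gamma_{SS}$ is invertible, and $|||R-R^0|||_\infty\le\eta$.*

*Proof.* The norm $\|\cdot\|_\#$ is submultiplicative, so iterating Duhamel's formula gives

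$$\|\exp(sM)-\exp(sM^0)\|_\#\le K\exp(-s/K)\{\exp(K\delta s)-1\}.$$

For small $\delta$, this proves stability. Since $\Sigma=2\int_0^\infty \exp(sM)\exp(sM^\top)\,ds$, it also gives $\|\Sigma-\Sigma^0\|_\#=O_K(\delta)$. The operator $\Gamma$ acts by $X\mapsto2(X\Sigma^2+\Sigma X^\top\Sigma)$, so $|||\Gamma^0|||_\infty=O_K(1)$ and $|||\Gamma-\Gamma^0|||_\infty=O_K(\delta)$. A Neumann series completes the proof. ∎

In fixed dimension, the weak condition suffices for consistency. The argument is standard (Zhao and Yu, 2006; Wainwright, 2009).

**Proposition 2.3.** *Let $\rho_w(M)<1$, $\lambda_n\to0$ and $\sqrt n\lambda_n\to\infty$. With probability tending to one, (1.2) has a unique solution, and its sign pattern is that of $M$.*

*Proof.* Both $\hat\Gamma-\Gamma$ and the gradient $\xi$ of the quadratic term at $M$ are $O_P(n^{-1/2})$. Put $z=\operatorname{sign}(M_S)$, $\tilde M_{S^c}=0$ and $\tilde M_S=M_S-\hat\Gamma_{SS}^{-1}(\lambda_nz+\xi_S)$. Then $\tilde M\to M$ in probability. The gradient at $\tilde M$ is $-\lambda_n(Rz+o_P(1))$ and equals $-\lambda_nz$ on $S$. So the optimality conditions hold, strictly off $S$, with probability tending to one. All minimizers share this gradient and hence vanish off $S$. Invertibility of $\hat\Gamma_{SS}$ gives uniqueness. ∎

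## 3 Consistent Support Recovery for Cyclic Graphs

**Theorem 3.1.** *Let $G$ be a connected simple graph with at least one of the following properties:*

*a) $G$ is not strongly connected;*

*b) the endpoints of some edge are not joined, in either direction, by a directed path of length two;*

*c) $G$ is a tournament with $p\ge4$.*

*Then every neighborhood of $-I_p$ contains a nonempty open subset of $\operatorname{Stab}(G)$ on which $\rho_w<1$.*

Lemma 2.1 allows components to be treated separately, so every orientation of every triangle-free graph is covered. So is every connected simple graph with one leaf attached. There is no conflict with DDK, Theorem 4.2, because our open sets only accumulate at $-I_p$.

The proof is in Appendix B. For a) and b), we switch on the edges of a spanning tree, each much weaker than the previous one. Attaching $b$ to a tree node $a$ secures the condition at each edge from or to a later node $c$. If $a\not\sim c$, this happens as in Example 1.1. If $a\sim c$, the triangle produces a larger term, which we make favorable by choosing the sign of the edge $\{b,c\}$. The hypotheses are needed only to start this process. For c), we find a sign matrix at which all orientations tie to first order, and perturb it toward the desired one.

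The bound $p\ge4$ in c) is sharp.

**Proposition 3.2.** *Let $G$ be the cycle $1\to2\to3\to1$, and let $M\in\operatorname{Stab}(G)$ have negative diagonal. If $|\Sigma_{ij}|<\Sigma_{ii}$ for all $i\neq j$, then $\rho_w(M)\ge1$. In particular, the weak condition fails near every stable diagonal matrix.*

*Proof.* After changing signs of variables, all three edges have the same sign $\kappa$. Suppose $\rho_w<1$. Then $Z=R\operatorname{sign}(M_S)$ has the form

$$Z=\kappa\mathbf 1\mathbf 1^\top-(1+\kappa)I-\kappa N,$$

where $N$ is positive at $(1,2),(2,3),(3,1)$ and zero elsewhere. Let $L$ be skew-symmetric with entry $1$ at these positions, so that $L\mathbf 1=0$. The matrix $\Sigma L$ is orthogonal to $\mathbf 1\mathbf 1^\top$, to $I$, and to $Z=Y\Sigma$. It is therefore orthogonal to $N$. But $(\Sigma L)_{12}=\Sigma_{11}-\Sigma_{13}>0$, and likewise at the other two positions. ∎

DDK (Appendix G.3) give a drift matrix on this triangle with $\rho_w<1$, verified in rational arithmetic. Together with Theorem 3.1, this shows that every tournament is recoverable. Proposition 3.2 explains why their example must be far from diagonal.

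The tree construction uses extremely small weights. Without short cycles, we can control both the weights and the margin, prescribe the signs, and allow two-cycles.

**Theorem 3.3.** *There is an absolute constant $\delta_0>0$ such that the following holds. Let $G$ have girth at least five and maximum degree $\Delta\geq1$. Suppose some matching of edges outside two-cycles covers an endpoint of every edge. Prescribe any edge signs, equal on the two edges of each two-cycle. Then some $M\in\operatorname{Stab}(G)$ has these signs and satisfies*

$$\rho_w(M)\le0.96,\qquad \delta_0/\Delta\le|M_{ij}|\le2\quad\text{for }(i,j)\in S .$$

For simple graphs, any maximal matching meets the hypothesis.

*Proof.* A block $j\to i$ with $\Sigma_{jj}=x$, $\Sigma_{ii}=y$ and $\Sigma_{ij}=t$ solves (1.1) for

$$M_{jj}=-\frac1x,\qquad M_{ii}=-\frac{1+t^2/x^2}{y-t^2/x},\qquad M_{ij}=\frac tx\Big(\frac1x-M_{ii}\Big). \tag{3.1}$$

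On each matching edge take $(x,y,t)=(0.95,0.9,\pm0.4)$ with the prescribed sign. The entries in (3.1) then have absolute values in $[1,2]$. Unmatched nodes get diagonal entry $-1$. Let $z$ be the prescribed signs, with $-1$ on loops. We bound $Z=Rz$ off $S$ at this block-diagonal matrix.

Inside a block, the two loop terms of Lemma 2.1a) cancel, leaving absolute value $0.9/0.95<0.95$. By the girth assumption, two blocks are joined by at most one adjacent pair $i,j$. At least one of these nodes is matched. Direct evaluation gives, in either order of $i,j$ and for $v\ne j$,

$$\frac{\Sigma_{ii}\Sigma_{jj}}{(\Sigma^2)_{jj}}\le0.95,\qquad \frac{|(\Sigma^2)_{vj}|}{(\Sigma^2)_{jj}}\le\frac{0.74}{0.97}<0.77,\qquad \frac{|\Sigma_{vj}|}{\Sigma_{jj}}\le\frac49. \tag{3.2}$$

For a single edge, Lemma 2.1b) now gives the bound $0.95$.

For a two-cycle, assume by linearity that its sign is $+1$. Its Gram matrix is proportional to

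$$H=\begin{pmatrix}(\Sigma^2)_{jj}&\Sigma_{ii}\Sigma_{jj}\\ \Sigma_{ii}\Sigma_{jj}&(\Sigma^2)_{ii}\end{pmatrix}.$$

By (3.2), $H$ is invertible and $(\alpha,\beta)^\top=H^{-1}\mathbf 1$ is positive. For $u$ in the block of $i$ and $v$ in that of $j$,

$$Z_{uv}=\alpha1_{u=i}(\Sigma^2)_{vj}+\beta\,\Sigma_{ui}\Sigma_{vj}.$$

Termwise comparison with $Z_{ij}=1$ gives $|Z_{uv}|\le0.77$ for $(u,v)\ne(i,j)$. The same holds for $Z_{vu}$.

Only finitely many block types occur in $M$ and $\Gamma_{SS}$, so Lemma 2.2 applies with an absolute $K$ and $\eta=0.01$. Let $\delta_0\le1$ be the resulting constant, and give the remaining edges weights $\pm\delta_0/\Delta$. ∎

## 4 Strong Irrepresentability Condition

The strong condition does not benefit from a choice of signs. Even so, it excludes no simple graph as an induced subgraph: it is enough to give each node a new child.

**Theorem 4.1.** *There is an absolute constant $\delta_1>0$ such that the following holds. If $B\in\mathbb R^{q\times q}$ has zero diagonal, a simple graph, and $\|B\|_\#\le\delta_1$, then*

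$$M=\begin{pmatrix}B-\frac1{30}I_q&0\\[2pt] \frac7{30}I_q&-\frac23I_q\end{pmatrix}$$

*is stable and $\rho(M)\le0.91$.*

*Proof.* Keep the support $S$ of $M$ and set $B=0$. By (3.1), each node forms a block with its new child, with $(x,y,t)=(30,5,10)$. Inside a block, the absolute row sum of $R_{S^c\cdot}$ is $(5+2\cdot10)/30$. Two blocks are joined by at most one edge, and Lemma 2.1b) bounds those rows by $30^2/(30^2+10^2)=0.9$. Apply Lemma 2.2. ∎

The finite-sample theorem of DDK thus applies to networks with arbitrary simple feedback structure. Four nodes already suffice for a cycle.

**Example 4.2.** Consider the triangle $1\to2\to3\to1$ with the leaf $1\to4$, and

$$M(\epsilon)=\begin{pmatrix}-1/30&0&\epsilon&0\\ \epsilon&-1/32&0&0\\0&\epsilon&-1/31&0\\7/30&0&0&-2/3\end{pmatrix}.$$

At $\epsilon=0$, Lemma 2.1 gives the absolute row sums $24/25$, $31/32$, $30/31$ and $5/6$ at the four reversed edges. The other rows off $S$ have sums at most $0.35$. Hence $\rho(M(\epsilon))\to31/32<1$.

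Near diagonal matrices, strong connectivity is an obstruction. In the absence of short cycles, it is the only one.

**Theorem 4.3.** *Let $G$ be connected and simple, with $p\ge2$.*

*a) If $G$ is strongly connected, every stable diagonal matrix has a neighborhood in which $\rho>1$ on $\operatorname{Stab}(G)$.*

*b) If $G$ is not strongly connected and has girth at least six, every neighborhood of $-I_p$ contains an $M\in\operatorname{Stab}(G)$ with $\rho(M)<1$.*

The proof is in Appendix C. Some restriction on short cycles is needed in b), as the following global result shows.

**Theorem 4.4.** *A tournament $G$ admits $M\in\operatorname{Stab}(G)$ with $\rho(M)<1$ if and only if it is transitive.*

*Proof.* Sufficiency follows from (2.3) with decreasing variances. Conversely, let $\rho<1$. Since $|S|=p(p+1)/2$, the $A_g$ with $g\in S$ span all symmetric matrices. By (2.2), for each symmetric $Y\ne0$, every entry of $Y\Sigma$ of maximal absolute value lies in $S$.

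Let $U$ be a proper subset of the nodes that no edge enters. Since $\Sigma_{UU}$ is invertible, there is a vector $v$ with $v_i=1$ for $i\notin U$ and $(\Sigma v)_U=0$. Take $Y=vv^\top$, so that $Y\Sigma=v(\Sigma v)^\top$. Let $j$ maximize $|(\Sigma v)_j|$. Then $j\notin U$.

Any $i$ maximizing $|v_i|$ has $(i,j)\in S$, and so $i\notin U$. Thus $\|v\|_\infty=1$, and every $i\notin U$ is a maximizer. Consequently $j$ is a parent of all other nodes outside $U$, and no edge enters $U\cup\{j\}$. Iterating from $U=\emptyset$ yields a transitive order. ∎

Acyclicity itself has an exact characterization in terms of the margin.

**Proposition 4.5.** *For any directed graph, $\inf_{M\in\operatorname{Stab}(G)}\rho(M)=0$ if and only if $G$ is a DAG.*

*Proof.* For a DAG, use (2.3) with rapidly decreasing variances, followed by Lemma 2.2. Conversely, suppose $\rho(M_n)\to0$. By (2.2), every matrix supported in $S$ is a limit of matrices $Y_n\Sigma_n$. These are similar to the symmetric matrices $\Sigma_n^{1/2}Y_n\Sigma_n^{1/2}$, so the limit has real spectrum. But a directed cycle of length $\ell\ge2$ supports a matrix with characteristic polynomial $x^{p-\ell}(x^\ell+1)$. ∎

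## 5 Conclusion

No simple feedback pattern is by itself an obstacle for the Direct Lyapunov Lasso. The variance ordering that forces acyclicity at diagonal matrices is only the leading term of an expansion, and the next terms can orient cycles.

Our positive results are existence statements. They do not claim that randomly drawn weights are likely to qualify. The classification for the weak condition is also not complete. Among connected simple graphs, we leave open the strongly connected non-tournaments in which the endpoints of every edge are joined by a directed path of length two.

## A Expansion Along a Spanning Tree

Let $G$ be connected and simple, and identify each edge with its pair of endpoints. Fix a spanning tree $\mathcal T$. Consider drift matrices near $-I$ supported on the loops and the edges of $\mathcal T$, oriented as in $G$. The covariance of $-I+B$ is $I+(B+B^\top)/2+O(\|B\|^2)$. By the inverse function theorem,

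$$h_i=\log\Sigma_{ii},\qquad t_\tau=\Sigma_{ab}\quad\text{for }\tau=\{a,b\}\in\mathcal T$$

are analytic coordinates for these matrices near $(h,t)=0$. The matrix $R$, formed with the full set $S_G$, is analytic there too.

For an edge $f=(j\to i)$ and $g\in S$, write $r_{f,g}=R_{(j,i),g}$. Let $J(f,g)$ be the symmetric difference of the tree paths joining the endpoints of $f$ and of $g$. Its nodes of odd degree form the set $f\triangle g$, where a loop counts as the empty set. In particular, $J(f,g)\neq\emptyset$ for $g\ne f$.

**Lemma A.1.** *The following hold as $(h,t)\to0$.*

*a) The drift entry on $\tau\in\mathcal T$ is $t_\tau(2+o(1))$, and $r_{f,g}=O\big(\prod_{\tau\in J(f,g)}|t_\tau|\big)$.*

*b) For $f=(j\to i)$ there are analytic functions $q_{f,\tau}$ with*

$$r_{f,f}=\exp(h_i-h_j)+\sum_{\tau\in\mathcal T,\ \tau\cap f\ne\emptyset}t_\tau^2\,q_{f,\tau}(h,t).$$

*c) Let $\tau=\{a,b\}\in\mathcal T$, and let $f=\{b,c\}$ be an edge with $c\ne a$.*

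- *If $a\not\sim c$, then $q_{f,\tau}(0)=-1$ when $b\to c$, and $q_{f,\tau}(0)=0$ when $c\to b$.*
- *If $a\sim c$, then $r_{f,\{a,c\}}=t_\tau(\mp1+o(1))$, with the upper sign when $b\to c$.*

*Proof.* Let $D$ be diagonal, with $-1$ on one component of $\mathcal T-\tau$ and $+1$ on the other. Replacing $M$ by $DMD$ replaces $\Sigma$ by $D\Sigma D$. This negates $t_\tau$ and fixes all other coordinates. It also replaces $A_{ij}$ by $D_{ii}D_{jj}\,DA_{ij}D$, and so multiplies $R_{(i,j),(k,l)}$ by $D_{ii}D_{jj}D_{kk}D_{ll}$. Hence $r_{f,g}$ is odd in $t_\tau$ for $\tau\in J(f,g)$ and even otherwise. The drift entry on $\tau$ is also odd in $t_\tau$. An analytic function is divisible by each variable in which it is odd, which proves a).

If $t_\tau=0$ for all $\tau$ meeting $f$, then $i$ and $j$ are singleton blocks, and $r_{f,f}=\exp(h_i-h_j)$. As $r_{f,f}$ is even in every $t_\tau$, b) follows.

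The constants in c) can be computed at $\Sigma=I+t(e_ae_b^\top+e_be_a^\top)$. For the blocks $\{a,b\}$ and $\{c\}$, identify $ve_c^\top+e_cv^\top$ with $v$. Then

$$A_{bc}=e_b,\qquad A_{cb}=e_b+te_a,\qquad A_{ac}=e_a,\qquad A_{ca}=e_a+te_b .$$

If $a\not\sim c$, there is one regressor, and $r_{f,f}$ is $1/(1+t^2)$ for $b\to c$ and $1$ for $c\to b$. If $a\sim c$, the reversed column is $A_f\mp te_a$, and the second regressor is $e_a+O(t)$. Its coefficient is $\mp t+O(t^2)$. ∎

## B Proof of Theorem 3.1

### B.1 Cases a) and b)

In case a), choose a nonempty proper set $U$ that no edge enters. Call the edges leaving $U$ *cut edges*, and label one of them $1\to2$. In case b), put $U=\emptyset$ and label the edge from the hypothesis $1\to2$.

Label the other nodes so that each $b\ge2$ has a neighbor $\pi(b)<b$. The edges $\{\pi(b),b\}$ form a spanning tree, with coordinates $t_b$. For small $\epsilon>0$, put $\epsilon_b=\epsilon^{3^{b-2}}$ and

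$$t_b=z_{\{\pi(b),b\}}\,\epsilon_b,\qquad h_b=\sqrt\epsilon\,1_{b\in U}-\begin{cases}\epsilon^2/3,&b=1,\\ 2\epsilon^2/3,&b=2,\\ \epsilon_b^2/2,&b\ge3.\end{cases}$$

Here $z\in\{\pm1\}^S$ equals $-1$ on loops, and $z_{\{1,2\}}=1$. We choose the other edge signs in increasing order of the smaller endpoint. Signs that we leave unspecified are arbitrary. All estimates are uniform over the finitely many choices.

By (2.3), the entries of $Rz$ at non-adjacent pairs tend to zero as $\epsilon\to0$. For each edge $f$, the entry at its reversal is $z_fw_f$, where

$$w_f=r_{f,f}+z_f\sum_{g\ne f}r_{f,g}z_g\longrightarrow1 .$$

It therefore suffices to arrange $w_f<1$ for all $f$.

**Step 1: cut edges and the first edge.** For a cut edge, Lemma A.1 gives $w_f=1-\sqrt\epsilon+O(\epsilon)$. This covers $1\to2$ in case a). In case b), setting $t_3=\dots=t_p=0$ changes $w_{\{1,2\}}$ by $O(\epsilon^3)$. The loop terms in Lemma 2.1a) then cancel, so

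$$w_{\{1,2\}}=\exp(h_2-h_1)+O(\epsilon^3)=1-\epsilon^2/3+O(\epsilon^3).$$

For all remaining edges, the terms $\sqrt\epsilon$ cancel from $h_i-h_j$.

**Step 2: other edges at nodes 1 and 2.** Let $f=\{b,c\}$ with $\{a,b\}=\{1,2\}$ and $c\ge3$. For $g\notin\{f,\{a,c\}\}$, the set $f\triangle g$ contains a node $\ge3$. Every tree edge at such a node has $|t_\tau|\le\epsilon^3$, so $r_{f,g}=O(\epsilon^3)$.

If $a\not\sim c$, Lemma A.1b) and c) give $w_f\le1-\epsilon^2/3+o(\epsilon^2)$ for either orientation. If $a\sim c$, they give

$$w_f=1\mp z_{\{1,c\}}z_{\{2,c\}}\,\epsilon+o(\epsilon),$$

with the upper sign when $b\to c$. In case b), $c$ is a common child or a common parent of 1 and 2. One choice of the product of signs then serves both edges. In case a), one of the two edges is a cut edge, and we choose the product to serve the other.

**Step 3: all other edges.** Let $f=\{b,c\}$ with $3\le b<c$, and put $a=\pi(b)$. If $f\triangle g$ contains a node greater than $b$, then $r_{f,g}=O(\epsilon_b^3)$. The only other $g\ne f$ are the edges $\{u,c\}$ with $u<b$. Hence

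$$w_f=r_{f,f}+z_f\beta_f+O(\epsilon_b^3),\qquad \beta_f=\sum_{u<b,\ u\sim c}z_{\{u,c\}}\,r_{f,\{u,c\}}\Big|_{t_{b+1}=\dots=t_p=0}.$$

The number $\beta_f$ depends only on signs of edges whose smaller endpoint is below $b$. These are already fixed, so we can choose $z_f$ with $z_f\beta_f=-|\beta_f|$.

Among the tree edges meeting $f$, all but $\{a,b\}$ have $|t_\tau|\le\epsilon_b^3$. Also $h_c-h_b=\epsilon_b^2/2+O(\epsilon_b^6)$.

- If $a\not\sim c$, Lemma A.1 gives $r_{f,f}=1-\epsilon_b^2/2+o(\epsilon_b^2)$ for both orientations. Thus $w_f<1$.
- If $a\sim c$, then $r_{f,f}=1+O(\epsilon_b^2)$. The term $u=a$ of $\beta_f$ has absolute value $\epsilon_b(1+o(1))$. For any other $u<b$, the tree path from $b$ to $u$ contains $\{a,b\}$ and a further edge, so its term is $o(\epsilon_b)$. Thus $w_f=1-\epsilon_b+o(\epsilon_b)<1$.

**Step 4: completion.** Fix a sufficiently small $\epsilon$. By Lemma A.1a), the drift matrix has signs $z$ on the loops and the tree. Give each other edge $f$ the weight $\delta z_f$. For small $\delta>0$, Lemma 2.2 gives $\rho_w<1$. ∎

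### B.2 Tournaments

**Lemma B.1.** *Let $p\ge4$ and $\chi_i=(-1)^{i+1}$. Let $Q$ have zero diagonal and $Q_{ij}=\chi_{\min(i,j)}$ for $i\ne j$. Every skew-symmetric matrix commuting with $Q$ is a multiple of $uw^\top-wu^\top$, where $u=e_1+e_2$ and $w=e_{p-1}-e_p$.*

*Proof.* Let $Qv=\mu v$, and put $x_i=\sum_{j<i}\chi_jv_j$ and $y_i=\sum_{j\ge i}v_j$. The eigenvalue equation reads

$$x_i+\chi_iy_i=(\mu+\chi_i)v_i. \tag{B.1}$$

If $\mu\ne\pm1$, then $y_1$ determines $v$ recursively, so $\mu$ is simple.

Let $\mu=\pm1$ and $d_i=x_i-\mu y_i$, so that $d_{i+1}-d_i=(\mu+\chi_i)v_i$. When $\chi_i=-\mu$, (B.1) gives $d_i=d_{i+1}=0$. As $\chi$ alternates, $d_2=\dots=d_p=0$. When $\chi_i=\mu$ and $2\le i\le p-1$, it follows that $v_i=0$, and then (B.1) gives $y_i=y_{i+1}=0$. Hence $x_i=y_i=0$ for $3\le i\le p-1$, which implies $v\in\operatorname{span}\{u,w\}$.

So this plane is the only possible eigenspace of dimension above one. A skew-symmetric matrix commuting with $Q$ preserves each eigenspace and vanishes on those of dimension one. ∎

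*Proof of case c).* Some node has at least two children. Label it $1$, and label two of its children $p-1$ and $p$. We claim that some symmetric $W$ satisfies

$$Q_{ij}[Q,W]_{ij}>0\qquad\text{for all } j\to i. \tag{B.2}$$

Otherwise, Gordan's theorem of the alternative gives numbers $\gamma_{ij}\ge0$, not all zero, with $\sum_{j\to i}\gamma_{ij}Q_{ij}[Q,W]_{ij}=0$ for all symmetric $W$. Let $L\neq0$ be skew-symmetric with $L_{ij}=\gamma_{ij}Q_{ij}$ for $j\to i$. Then $\langle[Q,L],W\rangle=\langle L,[Q,W]\rangle=0$ for all symmetric $W$. Since $[Q,L]$ is symmetric, it vanishes. Lemma B.1 now gives $L_{p-1,1}=-L_{p,1}\ne0$. But both entries are nonnegative, which proves the claim.

Fix $\delta>0$ so small that $E=Q+\delta W$ has the off-diagonal signs of $Q$, and put $\Sigma=I+\epsilon E$. For small $\epsilon>0$, the $A_g$ with $g\in S$ form a basis of the symmetric matrices. So (1.1) has a unique solution supported in $S$. It satisfies $M=-I+O(\epsilon)$ and $M_{ij}=2\epsilon E_{ij}+O(\epsilon^2)$ for $j\to i$. Thus $M\in\operatorname{Stab}(G)$, with signs $z=(Q-I)_S$.

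In (2.2) we have $Y=Q-I+O(\epsilon)$, and therefore

$$Z-Z^\top=\epsilon[Y,E]=\epsilon\delta[Q,W]+O(\epsilon^2).$$

For $j\to i$, this gives $Q_{ij}Z_{ji}=1-\epsilon\delta\,Q_{ij}[Q,W]_{ij}+O(\epsilon^2)$. By (B.2), this lies in $(0,1)$ for small $\epsilon$. The reversed edges exhaust $S^c$, so $\rho_w(M)<1$. ∎

## C Proof of Theorem 4.3

### C.1 Strongly Connected Graphs

Let $M^0$ be stable and diagonal. If it is not scalar, strong connectivity gives an edge along which the variance increases. Then (2.3) and continuity prove the claim. Otherwise we may rescale so that $M^0=-I$.

Let $M\in\operatorname{Stab}(G)$ with $\theta=\|M+I\|_\infty$ small, and put $t=\max_{k\ne l}|\Sigma_{kl}|$. We have $t>0$, since for diagonal $\Sigma$ equation (1.1) would give $M_{ij}\Sigma_{jj}=0$ on every edge. For non-adjacent $k,l$, entry $(k,l)$ of (1.1) gives $\Sigma_{kl}=O(\theta t)$. So $t$ is attained on an edge.

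For $j\to i$, rewrite (2.1) as

$$\Sigma_{jj}A_{ji}=\Sigma_{ii}A_{ij}+\Sigma_{ij}(A_{jj}-A_{ii})+\sum_{k\ne i,j}(\Sigma_{ki}A_{kj}-\Sigma_{kj}A_{ki}).$$

For $k\ne i,j$, the regression coefficients of $A_{kj}$ and $A_{ki}$ at $(i,j)$, $(i,i)$ and $(j,j)$ vanish when $\Sigma=I$. They are therefore $O(\theta)$. Keeping only these three coefficients of $A_{ji}$, we see that $\rho(M)\le1$ would imply

$$\Sigma_{jj}-\Sigma_{ii}\ge2|\Sigma_{ij}|-O(\theta t).$$

Sum this along a directed cycle through an edge attaining $t$. The result is $0\ge2t-O(\theta t)$, which is impossible for small $\theta$. ∎

### C.2 Graphs of Girth at Least Six

Choose $U$ and a cut edge $1\to2$ as in Appendix B.1. Define the *level* of a node by $\ell(v)=1+\operatorname{dist}(v,\{1,2\})$. Put $\pi(1)=2$ and $\pi(2)=1$. For every other $v$, let $\pi(v)$ be a neighbor of level $\ell(v)-1$.

The edges $\tau_v=\{v,\pi(v)\}$ form a spanning tree, and we assign $\tau_v$ the level $\ell(v)$. Every other tree edge at $v$ has level $\ell(v)+1$. With $m_1=2$ and $m_{k+1}=2m_k+1$, set

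$$t_{\tau_v}=\epsilon^{m_{\ell(v)}},\qquad h_v=\epsilon\,1_{v\in U}-\tfrac12\epsilon^{2m_{\ell(v)}} .$$

Rows of $R$ at non-adjacent pairs tend to zero. For a cut edge $f$, Lemma A.1 gives $\sum_g|r_{f,g}|=1-\epsilon+O(\epsilon^2)$.

Let $f$ be any other edge, and let $k$ be the smaller level of its endpoints. As there are no triangles, Lemma A.1b) and c) show that each endpoint of level $k$ contributes $-\epsilon^{2m_k}/2$ to $r_{f,f}$. Hence

$$r_{f,f}\le1-\tfrac12\epsilon^{2m_k}+o(\epsilon^{2m_k}).$$

It remains to show that, for each $g\ne f$, the exponent of $\epsilon$ in $\prod_{\tau\in J}t_\tau$ is at least $2m_k+1$, where $J=J(f,g)$. This is clear if $J$ has an edge of level above $k$. Assume it has none. Then all nodes of $f\triangle g$ have level at most $k$.

*Case I: $g$ is a loop or is disjoint from $f=\{b,c\}$.* Both $b$ and $c$ have level $k$, and $k\ge2$ since $f\neq\{1,2\}$. So $J$ contains the distinct edges $\tau_b$ and $\tau_c$. If it contained nothing else, then either $\pi(b)=\pi(c)$ or $g=\{\pi(b),\pi(c)\}$. This would give a cycle of length three or four. The exponent is therefore at least $2m_k+2$.

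*Case II: $f=\{v,w\}$ and $g=\{u,w\}$ for distinct $u,v,w$.* Now $J$ is the tree path from $v$ to $u$, with $\ell(v)=k$ and $\ell(u)\ge k-1$. An interior node of this path meets two tree edges of level at most $k$, so its own level is below $k$. The path thus avoids $w$ and forms a cycle with $f$ and $g$. By the girth assumption, it has at least four edges. Its first edge has level $k$, and its second and last edges have level at least $k-1$. In particular $k\ge2$, as only one edge has level one. The exponent is at least

$$m_k+2m_{k-1}+2=2m_k+1 .$$

By Lemma A.1a), all absolute row sums of $R_{S^c\cdot}$ are below one for small $\epsilon$. Filling in the non-tree edges by Lemma 2.2 gives $M\in\operatorname{Stab}(G)$ with $\rho(M)<1$. ∎
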